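# The Dimension of Quasi Differential Quotients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many dimensions a Quasi Differential Quotient (QDQ) of a map from $\mathbb R^n$ to $\mathbb R^m$ needs. Without constraints, the optimal Hausdorff dimension is $\max\{m,n\}$. If $m=n$ and the QDQ must consist of invertible matrices, as the Open Mapping Theorem requires, the answer almost doubles. It is $\max\{n,2n-1-\nu(n)\}$, where $\nu$ is the Radon–Hurwitz function, for $n=8$ and for every $n$ not divisible by $8$. For the remaining $n$ we determine it up to $O(\log n)$. Finally, for $n\ge2$, every neighborhood of a QDQ of a Lipschitz map contains a QDQ of covering dimension at most $n$, except when $m=n=2$, where the sharp bound is $3$.

## I. INTRODUCTION

Carathéodory's approach to differentiation starts from a factorization $f(x)-f(0)=L(x)x$. For a curve, $L(x)$ can only be the difference quotient. For $f:\mathbb R^n\to\mathbb R^m$, instead, the factorization imposes just $m$ conditions on the $mn$ entries of $L(x)$. In the plane, for instance, complex division provides a quotient with two parameters rather than four.

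Quasi Differential Quotients are compact sets of matrices in which such factorizations can be carried out approximately. They were introduced by Palladino and Rampazzo [11], as a subclass of Sussmann's Approximate Generalized Differential Quotients, and they are used in optimal control through their Open Mapping Theorem (see [10] for recent developments). Angrisani and Rampazzo [2, Section 4] examined how small they can be. For a curve with one-sided derivatives, any arc joining the two derivatives is a QDQ, and in the scalar case there is a smallest QDQ. For a general Lipschitz map, the QDQ offered in [2] is Clarke's generalized Jacobian, whose dimension can be $mn$.

This suggests the following question: *what is the least dimension of a QDQ, and does it increase if the QDQ has to verify the hypothesis of the Open Mapping Theorem?*

A short argument shows that Hausdorff dimension $\max\{m,n\}$ is always sufficient, and sometimes necessary. Our main result, Theorem 3.1, concerns the corresponding number $s(n)$ for QDQs made of invertible $n\times n$ matrices. Its first values are:

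| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $s(n)$ | 2 | 4 | 4 | 8 | 9 | 12 | 8 | 16 | 17 | 20 | 19 |

The lower bound comes from vector fields on spheres, and the upper bound from products of two real, complex or quaternionic reflections. They coincide unless $n\geq16$ is a multiple of $8$. For those $n$ we leave a gap of at most $2\log_2n$. For the covering dimension we obtain the sharp answer for all $m,n$, even when the QDQ must stay close to a given one (Theorem 4.1).

To our knowledge these questions have not been considered before. The closest results concern the least dimension of a transitive *linear* space of matrices, which is $m+n-1$ over $\mathbb C$ (Azoff; see [3]), and the dimension of semialgebraic subdifferential graphs [4]. Several of our tools are borrowed. The formula in Theorem 2.3 is the symmetric rank-one update of quasi-Newton methods. Point-dependent reflections were used to represent maps in [8]. Complex and quaternionic reflections, and the rank filtration of unitary groups, are classical in the topology of Stiefel manifolds [7], [9]. Section IV follows the scheme of the Menger–Nöbeling embedding theorem [6].

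The paper is organized as follows. Section II contains the definitions and the unconstrained problem. Section III deals with invertible QDQs. Section IV treats the covering dimension, including the planar exception.

## II. DEFINITIONS AND BASIC PROPERTIES

### A. Quasi Differential Quotients

We endow $\mathbb M:=\mathrm{Lin}(\mathbb R^n,\mathbb R^m)$ with the operator norm, and write $\Lambda^\varepsilon$ for the closed $\varepsilon$-neighborhood of $\Lambda\subset\mathbb M$. The closed ball of radius $\delta$ about the origin is $B_\delta$. We set
$$\hat x:=x/|x|,\qquad A_\delta:=\{x\in\mathbb R^n:\ \delta^2\le|x|\le\delta\}.$$
All QDQs are taken at the point $(0,0)$, and in the direction of $\mathbb R^n$ unless otherwise stated. The following is a rephrasing of the definition in [2], [11].

**Definition 2.1.** Let $F:\mathbb R^n\rightsquigarrow\mathbb R^m$ be a set-valued map and let $\Gamma\subseteq\mathbb R^n$. A *slope family* is a uniformly bounded family of continuous maps $L_\delta:B_\delta\cap\Gamma\to\mathbb M$, defined for small $\delta>0$, for which there are continuous maps $h_\delta$ with
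$$L_\delta(x)x+h_\delta(x)\in F(x)\quad\forall x\in B_\delta\cap\Gamma,\qquad \sup|h_\delta|=o(\delta).$$
A compact set $\Lambda\subset\mathbb M$ is a *QDQ of $F$ in the direction of $\Gamma$* if some slope family verifies $\sup_x d(L_\delta(x),\Lambda)\to0$ as $\delta\to0$.

**Proposition 2.2.**

1. *[Replacement] Let $(L_\delta)$ be a slope family. Any uniformly bounded family of continuous maps $L'_\delta:B_\delta\cap\Gamma\to\mathbb M$ such that $L'_\delta(x)x-L_\delta(x)x=o(\delta)$ uniformly on $A_\delta\cap\Gamma$ is a slope family.*
2. *[Closure] If $\Lambda$ is compact and every $\Lambda^\varepsilon$ contains a QDQ, then $\Lambda$ is a QDQ.*

*Proof.* For 1), add $(L_\delta-L'_\delta)(x)x$ to $h_\delta$, and notice that this term is $O(\delta^2)$ on $B_{\delta^2}$.

For 2), take a slope family for a QDQ contained in $\Lambda^{1/j}$. Choose $\delta_j\downarrow0$ so that this family verifies $d(L_\delta,\Lambda)\le2/j$ and $|h_\delta|\le\delta/j$ for $\delta\le\delta_j$. Then use it for $\delta\in(\delta_{j+1},\delta_j]$. ∎

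### B. Some facts on dimension

We write $\dim$ for the covering dimension, $\dim_H$ for the Hausdorff dimension, and $\mathcal H^k$ for Hausdorff measure. Let $X$ be a compact subset of a Euclidean space. We shall use the following classical facts; see [6] for (D1)–(D3) and [5, 2.10.25] for (D5).

- **(D1)** If $\dim X<k$, the nowhere vanishing maps are dense in $C(X,\mathbb R^k)$.
- **(D2)** If $\dim X\ge k$, then $\mathcal H^k(X)>0$.
- **(D3)** The points of $\mathbb R^N$ with at most $k$ rational coordinates form a set of dimension at most $k$. A subset of $\mathbb R^N$ with empty interior has dimension at most $N-1$. A closed set of dimension at most $N-2$ does not disconnect any connected open subset of $\mathbb R^N$.
- **(D4)** If $\dim X\le k$, every continuous map from $X$ to a $k$-connected open subset of a Euclidean space is null-homotopic. (Up to homotopy, it factors through a nerve of dimension at most $k$.)
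- **(D5)** If $p:X\to\mathbb R^n$ is Lipschitz, then $\int^*\mathcal H^k(p^{-1}(y))\,dy\le C\,\mathcal H^{n+k}(X)$.

### C. The unconstrained problem

**Theorem 2.3.** *If $F$ has a QDQ $\Lambda$ in the direction of $\Gamma$, then it has a semialgebraic one, in the same direction, of dimension at most $k:=\max\{m,n\}$.*

*Proof.* Let us regard $\mathbb R^n$ and $\mathbb R^m$ as subspaces of $\mathbb R^k$, and let $\mathrm{pr}$ be the orthogonal projection onto $\mathbb R^m$. Fix $r>\max_{L\in\Lambda}|L|$ and set
$$\Psi(w):=r\,\mathrm{pr}\circ(I-ww^T)|_{\mathbb R^n},\qquad\Lambda':=\{\Psi(w):\ w\in\mathbb R^k,\ |w|^2\le2\}.$$
For small $\delta$ and $x\neq0$, the vector $y:=L_\delta(x)\hat x/r$ has norm less than $1$. The vector
$$w(x):=\frac{\hat x-y}{\sqrt{1-\hat x\cdot y}}$$
verifies $|w|^2\le2$ and $(I-ww^T)\hat x=y$. Hence $L'_\delta(x):=\Psi\big(\min\{1,|x|/\delta^2\}\,w(x)\big)$ extends continuously to $x=0$, takes values in $\Lambda'$, and verifies $L'_\delta(x)x=L_\delta(x)x$ on $A_\delta\cap\Gamma$. Proposition 2.2 concludes the proof. ∎

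**Example 2.4 (Sharpness).** Let $c$ be a Lipschitz curve in the unit ball of $\mathbb R^m$, defined on $\mathbb R$, which clusters at every point of the ball as $t\to-\infty$. The map $f(x):=|x|\,c(\log|x|)$, $f(0):=0$, is Lipschitz. We claim that every QDQ $\Lambda$ of $f$ verifies
$$\dim\Lambda\ge n,\qquad\dim_H\Lambda\ge\max\{m,n\}.$$

Given $|y|\le1$, there are $\delta_j\to0$ such that $L_{\delta_j}(x)\hat x\to y$ uniformly for $|x|=\delta_j$. Thus $\Lambda e_1$ contains the unit ball. This gives $\dim_H\Lambda\ge m$, and also $\dim\Lambda=m$ when $n=1$.

Now take $|y|=1$ and assume $\dim\Lambda<n$. By (D1) and Tietze's theorem, there is a continuous, nowhere vanishing, $\mathbb R^n$-valued map $p$ on a neighborhood of $\Lambda$ with $|p(L)-L^Ty|\le1/2$. For large $j$, the field $p\circ L_{\delta_j}$ has no zeros in $B_{\delta_j}$ and points outward on the boundary, against Brouwer's theorem. So $\dim\Lambda\ge n$, and (D2) completes the proof of the claim.

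## III. OPEN MAPPING AND INVERTIBLE QDQs

### A. The main result

The Open Mapping Theorem [11, Thm. 2.2] applies to a QDQ $\Lambda$ in the direction of a convex cone $\Gamma$ such that $L\Gamma=\mathbb R^m$ for all $L\in\Lambda$. For $m=n$ this means that $\Gamma=\mathbb R^n$ and $\Lambda\subset GL_n(\mathbb R)$. Let us call such a QDQ *invertible*. The set constructed in Theorem 2.3 is not invertible, since $I-ww^T$ is singular when $|w|=1$.

Let us set
$$s(n):=\sup_F\ \inf\{\dim_H\Lambda:\ \Lambda\text{ is an invertible QDQ of }F\},$$
where $F:\mathbb R^n\rightsquigarrow\mathbb R^n$ ranges over the maps having an invertible QDQ. If $n$ is an odd multiple of $2^{4i+j}$, with $0\le j\le3$, its Radon–Hurwitz number is $\nu(n):=8i+2^j$. One has $\nu(n)\le2\log_2n+2$.

**Theorem 3.1.** *For $n\ge2$,*
$$s(n)=\begin{cases}n&\text{if }n=2,4,8,\\ 2n-2&\text{if }n\text{ is odd},\\ 2n-3&\text{if }n\equiv2\pmod4,\ n\ge6,\\ 2n-5&\text{if }n\equiv4\pmod8,\ n\ge12.\end{cases}$$
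*In the remaining cases, $2n-1-\nu(n)\le s(n)\le2n-5$. In particular, $s(n)=n$ only for $n=2,4,8$.*

*The upper bounds are achieved by semialgebraic QDQs, and the lower bounds by single-valued continuous maps.*

### B. Products of two reflections

**Definition 3.2.** A compact set $\mathcal Q\subseteq O(n)$ is a *lifting set* if the following holds. For every continuous $\gamma:S^{n-1}\times[0,1]\to S^{n-1}$ with $\gamma(x,0)=x$, and every $\varepsilon>0$, there is a continuous $Q:S^{n-1}\times[0,1]\to\mathcal Q$ such that
$$|Q(x,t)x-\gamma(x,t)|\le\varepsilon,\qquad|Q(x,0)-I|\le\varepsilon\qquad\forall x,t.$$

**Proposition 3.3.** *Let $\mathcal Q$ be a lifting set and let $J:=\mathrm{diag}(-1,1,\dots,1)$. Assume that $F$ has a QDQ whose elements have all their singular values in $(a,b)$, where $0<a<b$. Then $[a,b]\cdot(\mathcal Q\cup J\mathcal Q)$ is an invertible QDQ of $F$.*

*Proof.* For small $\delta$, the singular values of $L_\delta(x)$ lie in $(a,b)$, so $\det L_\delta$ has constant sign on $B_\delta$. We may assume that it is positive: otherwise, we perform the construction on $JL_\delta$ and multiply the result by $J$.

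The matrices with positive determinant and singular values in $(a,b)$ form a path-connected set. The restriction of $L_\delta$ to $\partial B_{\delta^2}$ is null-homotopic in this set. Therefore we can modify $L_\delta$ inside $B_{\delta^2}$, keeping its values in the set, so that $L_\delta=cI$ on $B_{\delta^3}$, where $c:=(a+b)/2$.

For $|x|=\delta^3+t(\delta-\delta^3)$, let $\gamma(\hat x,t)$ be the unit vector in the direction of $L_\delta(x)x$. Take $Q$ as in Definition 3.2, with $\varepsilon=\delta$, and set
$$L'_\delta(x):=\begin{cases}|L_\delta(x)\hat x|\;Q(\hat x,t)&\text{if }\delta^3\le|x|\le\delta,\\[2pt] cI+c\,\delta^{-3}|x|\,\big(Q(\hat x,0)-I\big)&\text{if }|x|\le\delta^3.\end{cases}$$
This map is continuous, its distance from $[a,b]\cdot\mathcal Q$ is at most $b\delta$, and $|L'_\delta(x)x-L_\delta(x)x|\le b\delta^2$ on $A_\delta$. Proposition 2.2 applies. ∎

**Proposition 3.4.** *Let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$, let $\mu:=\dim_{\mathbb R}\mathbb F$, and let $n=\mu k\ge5$. Then*
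$$\mathcal Q_{\mathbb F}:=\{Q\in\mathbb F^{k\times k}:\ Q^*Q=I,\ \mathrm{rank}_{\mathbb F}(Q-I)\le2\}$$
*is a semialgebraic lifting set of dimension at most $2n-2-\mu$.*

*Proof.* Every element of $\mathcal Q_{\mathbb F}$ acts unitarily on some two-dimensional $\mathbb F$-subspace and fixes the orthogonal complement. The Grassmannian of such subspaces has dimension $2\mu(k-2)$, and the unitary group of $\mathbb F^2$ has dimension $3\mu-2$. The sum is $2n-2-\mu$.

For distinct unit vectors $x,z\in\mathbb F^k$, put $u:=x-z$ and $\alpha:=u^*x$. Then $2\,\mathrm{Re}\,\alpha=|u|^2>0$, so the reflection
$$R(x,z):=I-u\,\alpha^{-1}u^*$$
is defined and depends continuously on $(x,z)$. It maps $x$ to $z$. It is unitary, because $\alpha^{-1}+\bar\alpha^{-1}=|u|^2/|\alpha|^2$. A product of two such reflections belongs to $\mathcal Q_{\mathbb F}$.

Let $\gamma$ be as in Definition 3.2. By approximation we may assume that it is smooth. After moving $x$ and $\gamma(x,t)$ slightly, we shall choose continuously an intermediate point which differs from both.

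For $O_1,O_2\in SO(n)$, consider the compact sets
$$\begin{aligned}\Sigma_1&:=\{(x,t):\ O_1x=-\gamma(x,s_1t)\text{ for some }s_1\in[0,1]\},\\ \Sigma_2&:=\{(x,t):\ O_2\gamma(x,t)=-\gamma(x,s_2t)\text{ for some }s_2\in[0,1]\}.\end{aligned}$$
The points $(x,t,s_1,s_2,O_1,O_2)$ verifying both equations form a smooth bundle over $S^{n-1}\times[0,1]^3$, with fiber $SO(n-1)^2$. Its dimension is
$$(n+2)+2\dim SO(n)-2(n-1)<2\dim SO(n),$$
since $n\ge5$. Hence its projection to $SO(n)^2$ is a null set. For any $\eta\in(0,1)$ we can therefore choose $O_1,O_2$ with $|O_i-I|\le\eta$ and $\Sigma_1\cap\Sigma_2=\emptyset$.

Let $\sigma:S^{n-1}\times[0,1]\to[0,1]$ be continuous, equal to $0$ on $\Sigma_1$ and to $1$ on $\Sigma_2$. Set
$$z(x,t):=-\gamma\big(x,\sigma(x,t)\,t\big).$$
Outside $\Sigma_1$ one has $z\ne O_1x$ by definition, while on $\Sigma_1$ one has $z=-x\ne O_1x$. In the same way, $z\ne O_2\gamma(x,t)$ everywhere. Hence
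$$Q(x,t):=R\big(z,O_2\gamma(x,t)\big)\,R\big(O_1x,z\big)\in\mathcal Q_{\mathbb F}$$
is continuous. Since $QO_1x=O_2\gamma$, we get $|Qx-\gamma|\le2\eta$.

Finally, $z(x,0)=-x$. So, as $\eta\to0$, the matrices $Q(x,0)$ converge uniformly to $R(-x,x)R(x,-x)=(I-2xx^*)^2=I$. ∎

### C. Vector fields on spheres

Adams' theorem [1] states that $S^{n-1}$ does not carry $\nu(n)$ continuous, pointwise linearly independent, tangent vector fields. We use it to bound from below the dimension of the slices
$$\Lambda_y:=\{L\in\Lambda:\ Le_1=y\}.$$

**Proposition 3.5.** *For every $n\ge2$ there is a continuous map $f:\mathbb R^n\to\mathbb R^n$, having an invertible QDQ, such that all its invertible QDQs $\Lambda$ verify*
$$\dim\Lambda_y\ge k:=\max\{0,\,n-1-\nu(n)\}\qquad\text{for }1\le|y|\le2.$$
*Consequently, $\mathcal H^{n+k}(\Lambda)>0$.*

*Proof. Step 1: the map.* Let $D$ be the closed unit disc of $e_1^\perp$, and let $\Pi:\mathbb R^n\to D$ be the nearest point projection. For $v\in D$ set
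$$q(v):=\exp\big(\pi(ve_1^T-e_1v^T)\big)\in SO(n),\qquad\varphi(v):=q(v)e_1.$$
The map $\varphi$ sends $\partial D$ to $-e_1$ and induces a homeomorphism $D/\partial D\to S^{n-1}$.

Let $(G_j)_{j\geq1}$ be a sequence in $\mathcal G:=[1,2]\cdot SO(n)$ which clusters at every point of $\mathcal G$. The maps
$$M_j:S^{n-1}\to\mathcal G,\qquad M_j(x):=G_j\,q(\Pi(jx)),$$
factor through $D$, so they are homotopic in $\mathcal G$ to the constant $I$. Put $\delta_j:=4^{-j}$. By means of these homotopies we obtain a continuous $M:\mathbb R^n\setminus\{0\}\to\mathcal G$ such that
$$M(x)=M_j(\hat x)\ \text{ if }|x|=\delta_j,\qquad M(x)=I\ \text{ if }|x|=2\delta_j.$$

Let $f(x):=M(x)x$ and $f(0):=0$. Then $f$ is continuous and $\mathcal G$ is a QDQ of $f$. Indeed, given $\delta$, choose $j$ with $2\delta_j\le\delta^2$, and take $L_\delta=M$ outside $B_{2\delta_j}$ and $L_\delta=I$ inside.

*Step 2: discs near $\Lambda$.* Now let $\Lambda$ be any invertible QDQ of $f$, with slope family $(L_\delta)$. Given $y$, choose $G\in\mathcal G$ with $-Ge_1=y$, and pass to a subsequence along which $G_j\to G$. For $v\in D$ set
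$$x_j(v):=\frac vj+\sqrt{1-\frac{|v|^2}{j^2}}\;e_1,\qquad\ell_j(v):=L_{\delta_j}\big(\delta_jx_j(v)\big).$$
Since $\Pi(jx_j(v))=v$, one has $\ell_j(v)x_j(v)-G_jq(v)x_j(v)\to0$ uniformly. As $x_j\to e_1$, it follows that $\ell_je_1\to G\varphi$ uniformly. Adding $(G\varphi-\ell_je_1)e_1^T$ to $\ell_j$, we may assume that
$$\ell_j(v)e_1=G\varphi(v),\qquad\sup_{v\in D}d(\ell_j(v),\Lambda)\to0.\tag{1}$$
For large $j$, the map $\ell_j$ takes values in $GL_n(\mathbb R)$. By compactness, $\Lambda_y\ne\emptyset$ and
$$\sup_{v\in\partial D}d(\ell_j(v),\Lambda_y)\to0.\tag{2}$$
This already proves the bound on $\dim\Lambda_y$ when $k=0$.

*Step 3: the obstruction.* Let $k\ge1$, write $\nu=\nu(n)$, and assume by contradiction that $\dim\Lambda_y\le n-2-\nu$. Let $V$ be the space of linearly independent $(\nu+1)$-tuples in $\mathbb R^n$. Taking the first vector makes $V$ a fiber bundle over $\mathbb R^n\setminus\{0\}$. The fiber $V_y$ is open in an affine space, and is homotopy equivalent to the Stiefel manifold of $\nu$-frames in $\mathbb R^{n-1}$. Hence it is $(n-2-\nu)$-connected.

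Let $\kappa:GL_n(\mathbb R)\to V$ select the first $\nu+1$ columns. By (D4), $\kappa:\Lambda_y\to V_y$ is null-homotopic. Since $V_y$ is open in an affine space, $\kappa$ remains null-homotopic on a neighborhood of $\Lambda_y$ in $\{L:Le_1=y\}$. So, by (2), $\kappa\circ\ell_j|_{\partial D}$ bounds a disc in $V_y$ for large $j$.

Gluing this disc to $\kappa\circ\ell_j$ gives a map $S^{n-1}\to V$. By (1), its first vector has degree $\pm1$. After reflecting the domain if necessary, the first vector is homotopic to the inclusion $S^{n-1}\subset\mathbb R^n\setminus\{0\}$. Lifting this homotopy to $V$, we obtain a continuous map
$$x\mapsto\big(x,v_1(x),\dots,v_\nu(x)\big)\in V.$$
The tangential components of $v_1,\dots,v_\nu$ are then independent vector fields on $S^{n-1}$, which contradicts Adams' theorem.

Finally, (D2) gives $\mathcal H^k(\Lambda_y)>0$ for $1\le|y|\le2$, and (D5) gives $\mathcal H^{n+k}(\Lambda)>0$. ∎

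*Proof of Theorem 3.1.* Proposition 3.5 yields $s(n)\ge\max\{n,2n-1-\nu(n)\}$. By Proposition 3.3, $s(n)\le1+\dim\mathcal Q$ for every semialgebraic lifting set $\mathcal Q$. We choose $\mathcal Q$ as follows.

- For $n=2,4,8$, take the left multiplications by unit complex numbers, quaternions or octonions. They form a sphere of dimension $n-1$. Multiplication by $\gamma(x,t)\bar x$ is an exact lift, since $(\gamma\bar x)x=\gamma$.
- For $n=3$, take $SO(3)$. It is a lifting set by the homotopy lifting property of the bundle $(Q,x)\mapsto(x,Qx)$ over $S^2\times S^2$.
- For the other $n$, take $\mathcal Q_{\mathbb F}$ with the largest $\mu\in\{1,2,4\}$ dividing $n$. This gives $s(n)\le2n-1-\mu$.

Since $\mu=\nu(n)$ whenever $8$ does not divide $n$, the theorem follows. ∎

**Remark 3.6.** The set in Proposition 3.3 depends on $F$ only through $a$ and $b$. For sets with this uniformity, the lower bound is already forced by Lipschitz maps. Indeed, $\mathcal G$ is a QDQ of each of the positively homogeneous Lipschitz maps $f_j(x):=M_j(\hat x)x$. Steps 2 and 3 apply to any invertible QDQ common to all the $f_j$: one defines $\ell_j$ from a slope family of $f_j$, at a sufficiently small scale. The map $f$ itself is not Lipschitz, and we do not determine the optimal dimension for an individual Lipschitz map.

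## IV. THE COVERING DIMENSION

Invertibility is an open condition on a QDQ. For the covering dimension, we can treat all open conditions at once. Let us set
$$\tau(n,m):=\begin{cases}m&\text{if }n=1,\\ 3&\text{if }n=m=2,\\ n&\text{otherwise.}\end{cases}$$

**Theorem 4.1.** *Let $f:\mathbb R^n\to\mathbb R^m$ be Lipschitz, with $f(0)=0$. Every open set containing a QDQ of $f$ contains a QDQ of covering dimension at most $\tau(n,m)$. This bound is sharp for all $n,m$.*

*If $(m-1)(n-1)>n$, the bound holds for arbitrary set-valued maps.*

In particular, for $n\ge3$ the map of Proposition 3.5 has an invertible QDQ of covering dimension at most $n$. So the covering dimension does not detect the obstruction found in Section III.

### A. Avoidable sets

Let us call a closed set $Y\subset\mathbb M$ *avoidable*, for a given map, if every open set containing a QDQ contains a QDQ disjoint from $Y$.

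**Proposition 4.2.** *If $Y_1,Y_2,\dots$ are avoidable, every open set $U_0$ containing a QDQ contains a QDQ disjoint from all the $Y_j$.*

*Proof.* Choose inductively bounded open sets $U_j$, each containing a QDQ, with $\overline{U_j}\subset U_{j-1}\setminus Y_j$. Every neighborhood of $\bigcap_{j\ge1}\overline{U_j}$ contains some $U_j$. Hence this intersection is a QDQ, by Proposition 2.2. ∎

**Proposition 4.3.** *Let $u$ be a continuous section of a Euclidean vector bundle over a compact set $X$, the rank being larger than $\dim X$. For every $\eta>0$ there is a continuous section $u'$ such that $|u'|\ge\eta$, $|u'-u|\le2\eta$, and $u'=u$ wherever $|u|\ge4\eta$.*

*Proof.* Applying (D1) in finitely many trivializations, we find a nowhere vanishing section $w$ with $|w-u|\le\eta$. Put $w':=\max\{1,\eta/|w|\}\,w$ and $u':=u+\chi(w'-u)$. Here $\chi:X\to[0,1]$ is continuous, equal to $1$ where $|u|\le3\eta$ and to $0$ where $|u|\ge4\eta$. ∎

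Assume now that $m,n\ge2$ and $(m,n)\ne(2,2)$. For $x\ne0$, the space $H_x:=\{L\in\mathbb M:Lx=0\}$ has dimension $h:=m(n-1)\ge n+1$.

For fixed $x$, consider the linear maps $p:\mathbb M\to\mathbb R^{n+1}$ whose restriction to $H_x$ has rank at most $n+1-j$. They form an algebraic set of codimension $j(h-n-1+j)$. Hence, for almost every $p$, the semialgebraic set of those $x\in S^{n-1}$ at which this happens has dimension at most
$$n-1-j(h-n-1+j).$$
This number is negative for $j=2$, and at most $n-2$ for $j=1$. It is negative also for $j=1$ when $(m-1)(n-1)>n$.

Thus almost every $p$ is *generic*, by which we mean the following. There is a compact semialgebraic set $X\subset S^{n-1}$, of dimension at most $n-2$, such that $p|_{H_x}$ has rank $n$ for $x\in X$ and rank $n+1$ elsewhere. Moreover, $X=\emptyset$ if $(m-1)(n-1)>n$.

**Proposition 4.4.** *If $p$ is generic and $c\in\mathbb R^{n+1}$, then $p^{-1}(c)$ is avoidable for every Lipschitz map $f$. If $X=\emptyset$, it is avoidable for every set-valued map.*

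*Proof.* Let $\Lambda$ be a QDQ with slope family $(L_\delta)$, and let $\varepsilon>0$. We modify $L_\delta$ four times, without relabeling, and always write $u:=p(L_\delta)-c$.

The positive constants $\eta_1,\theta,\eta_2,\eta_3$ below are chosen in this order and *independently of $\delta$*. They are so small that each step increases $\sup d(L_\delta,\Lambda)$ by at most $\varepsilon/5$. Corrections defined on $A_\delta$ are extended continuously to $B_\delta$ with the same bound. For $Z\subseteq S^{n-1}$ we put $A_\delta(Z):=\{x\in A_\delta:\hat x\in Z\}$.

*Step 1.* Over $A_\delta(X)$, which has dimension at most $n-1$, the spaces $p(H_x)$ form a bundle of rank $n$. There are continuous right inverses $p(H_x)\to H_x$ of $p$ which depend only on $\hat x\in X$, and so are uniformly bounded. Apply Proposition 4.3 to the orthogonal projection of $u$ on this bundle, and lift the correction. We obtain a continuous $E$ on $A_\delta(X)$ with
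$$E(x)x=0,\qquad|E|\le C\eta_1,\qquad|u+p(E)|\ge\eta_1.$$
Extend $E$ to $A_\delta$ with the same bound, multiply it on the right by $I-\hat x\hat x^T$, and add it to $L_\delta$. Now $|u|\ge\eta_1$ on $A_\delta(X)$.

*Step 2.* The set $X$ is a neighborhood retract of the sphere. Hence there is a continuous $\phi:S^{n-1}\to S^{n-1}$, within $\theta$ of the identity, which maps a closed neighborhood $W$ of $X$ into $X$. Extend $\phi$ by positive homogeneity and set
$$w(x):=f(x)-f(\phi(x))+L_\delta(\phi(x))\,(\phi(x)-x).$$
Since $f$ is Lipschitz, $|w(x)|\le C\theta|x|$. Define
$$L'_\delta(x):=L_\delta(\phi(x))+\frac{w(x)\,x^T}{\max\{|x|^2,\delta^4\}}.$$
On $A_\delta$ one has
$$L'_\delta(x)x-f(x)=L_\delta(\phi(x))\phi(x)-f(\phi(x))=o(\delta),$$
so we may replace $L_\delta$ with $L'_\delta$. For small $\theta$, we now have $|u|\ge\eta_1/2$ on $A_\delta(W)$.

*Step 3.* Let $X'$ be the closure of $S^{n-1}\setminus W$. For $x\in X'$, the maps $p|_{H_x}$ are onto and have continuous, uniformly bounded right inverses. Apply Proposition 4.3 to $u:A_\delta(X')\to\mathbb R^{n+1}$, with $\eta_2\le\eta_1/8$, and lift the correction to $H_x$. It vanishes on $A_\delta(X'\cap W)$, so it extends by zero to $A_\delta$. Now $|u|\ge\eta_2$ on $A_\delta$.

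*Step 4.* Apply Proposition 4.3 to $u$ on $B_{\delta^2}$, with $\eta_3\le\eta_2/4$, and lift the correction by a fixed right inverse of $p$. It vanishes on $\partial B_{\delta^2}$, so it extends by zero. Now $|u|\ge\eta_3$ on $B_\delta$.

Steps 1, 3 and 4 do not alter $L_\delta(x)x$ on $A_\delta$. Hence $\{L\in\Lambda^\varepsilon:|p(L)-c|\ge\eta_3\}$ is a QDQ. If $X=\emptyset$, Steps 1 and 2 are omitted, and no assumption on the map is needed. ∎

### B. The case $n=m=2$

Here $\dim H_x=2$, which is too small for the previous argument. However, the zeros which cannot be removed can be moved along rays.

**Proposition 4.5.** *If $n=m=2$, every point of $\mathbb M$ is avoidable.*

*Proof.* Subtracting a linear map, we may assume that the point is $0$. Let $(L_\delta)$ be a slope family for a QDQ $\Lambda$, and fix $\eta>0$. For $x\ne0$, the matrix $L_\delta(x)$ is determined by
$$y(x):=L_\delta(x)\hat x,\qquad K(x):=L_\delta(x)\hat x^\perp.$$
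On $A_\delta$ we shall only change $K$. After an arbitrarily small change, $K$ has finitely many zeros in $\{\delta^3\le|x|\le\delta\}$, all interior and on distinct rays.

Let $Z:=\{x\in A_\delta:|y(x)|\le\eta\}$. From each zero $z\in Z$, move towards the origin up to the first point $z'$ where either $|y(z')|=2\eta$ or $|z'|=\delta^2/2$. Surround the segments $[z,z']$ with disjoint thin convex neighborhoods which contain no other zero and on which $|y|\le3\eta$. Let $\psi$ be a homeomorphism supported in these neighborhoods, with $\psi(z')=z$ for each $z$, and replace $K$ with $K\circ\psi$. If the neighborhoods are thin enough, the new matrix at $x$ is within $7\eta$ of the old matrix at $\psi(x)$.

Now $K$ has no zeros on $Z$. Let $\chi$ be a cut-off function equal to $1$ on $Z$ and supported where $x\neq0$ and $K\ne0$. Multiplying $K$ by $\max\{1,\chi\eta/|K|\}$ on this support changes it by at most $\eta$, and gives $|L_\delta|\ge\eta$ on $A_\delta$. Step 4 above, with $p$ the identity of $\mathbb M$, then gives $|L_\delta|\ge c\eta$ on $B_\delta$.

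So $\{L\in\Lambda^{C\eta}:|L|\ge c\eta\}$ is a QDQ, for absolute constants $c,C>0$. ∎

**Example 4.6 (Three dimensions may be needed).** Let us identify $\mathbb R^2$ with $\mathbb C$, and $(a,b)\in\mathbb C^2$ with the map $x\mapsto ax+b\bar x$, whose norm is $|a|+|b|$. Let $\Lambda$ be the union of the ball $\{|a|+|b|\le5\}$ with the sets
$$\Lambda_0:=\{(a,0):|a|\le11,\ \mathrm{Re}\,a\ge-2\},\qquad\Lambda_1:=\{(0,b):|b|\le11,\ \mathrm{Re}\,b\ge-2\}.$$
Consider the connected open set
$$T:=\{(\alpha,\beta):\mathrm{Re}\,\alpha>0,\ |\alpha|<9,\ |\beta|<2\}\cup\{(\alpha,\beta):\mathrm{Re}\,\beta>0,\ |\beta|<9,\ |\alpha|<2\},$$
which contains $P_0:=(8,1)$ and $P_1:=(1,8)$.

Let $P:\mathbb R\to T$ be a unit speed curve which, as $t\to-\infty$, runs infinitely often through every polygonal path in $T$ from $P_0$ to $P_1$ with rational vertices. The map $f(x):=P(\log|x|)x$, $f(0):=0$, is Lipschitz. *We claim that $\Lambda$ is a QDQ of $f$, and that every QDQ $\Lambda'\subseteq\Lambda^{1/10}$ of $f$ has covering dimension at least $3$.*

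For $(\alpha,\beta)\in T$ and $|x|=1$, set
$$\Phi(\alpha,\beta,x):=\vartheta\,(\alpha+\beta\bar x^2,\,0)+(1-\vartheta)\,(0,\,\beta+\alpha x^2),$$
where $\vartheta$ is $(1+|\alpha|-|\beta|)/2$ truncated to $[0,1]$. This linear map sends $x$ to $\alpha x+\beta\bar x$. It has norm at most $5$ when $|\alpha|+|\beta|\le5$, and it belongs to $\Lambda_0\cup\Lambda_1$ otherwise. Since $\Lambda$ is star-shaped about $0$, the maps $\min\{1,|x|/\delta^2\}\,\Phi(P(\log|x|),\hat x)$ form a slope family with values in $\Lambda$.

Now assume $\dim\Lambda'\le2$. As $P_0,P_1\notin\Lambda'$, (D3) provides a rational polygonal path in $T$ from $P_0$ to $P_1$, at some distance $c>0$ from $\Lambda'$. For a fixed $r\in(0,1)$ and arbitrarily small $\delta$, the curve $P(\log|x|)$ runs through this path on the annulus $r\delta\le|x|\le\delta$.

Let $(L_\delta)$ be a slope family for $\Lambda'$, and write $(a(x),b(x)):=L_\delta(x)-P(\log|x|)$. On the annulus,
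$$|a|+|b|\ge c-o(1),\qquad\big||a|-|b|\big|\le\big|a\hat x+b\bar{\hat x}\big|=o(1).$$
So $a$ does not vanish there, and it has the same winding number on the two boundary circles.

On the circle where $P=P_0$, one has $|L_\delta(x)\hat x|\ge7-o(1)$. Hence $L_\delta(x)$ is within $1/10+o(1)$ of exactly one of $\Lambda_0,\Lambda_1$, and by connectedness it is the same one along the whole circle. It cannot be $\Lambda_1$: at $\hat x=i$ this would require an element of $\Lambda_1$ within $1/10+o(1)$ of $(0,-7)$.

Therefore $L_\delta(x)$ is within $1/5+o(1)$ of $(8+\bar{\hat x}^2,0)$, and $a$ has winding number $-2$. Symmetrically, on the circle where $P=P_1$, the matrix $L_\delta(x)$ is within $1/5+o(1)$ of $(0,8+\hat x^2)$. There $a$ is close to $-1$ and has winding number $0$. This contradiction proves the claim.

*Proof of Theorem 4.1.* If $n=1$ or $m=1$, then $\dim\mathbb M=\tau(n,m)$ and the bound is trivial.

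If $n=m=2$, Propositions 4.5 and 4.2 provide a QDQ which misses a countable dense subset of $\mathbb M$. By (D3), its dimension is at most $3$.

In the other cases, choose linear coordinates on $\mathbb M$ such that any $n+1$ of them define a generic map. By Propositions 4.4 and 4.2, the given open set contains a QDQ whose points have at most $n$ rational coordinates. By (D3), its dimension is at most $n$. When $(m-1)(n-1)>n$ one has $X=\emptyset$, so this argument applies to set-valued maps.

Sharpness follows from Example 4.6 when $n=m=2$, and from Example 2.4 otherwise. ∎

**Remark 4.7.** For $m,n\ge2$, Propositions 4.4 and 4.5 show that every point of $\mathbb M$ is avoidable. So the QDQs of a Lipschitz map have empty intersection. In contrast with the scalar curves of [2], no such map has a smallest QDQ, not even a linear one.
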